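# Densest Subgraph in MapReduce by Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Bahmani, Goel and Munagala: in their MapReduce model, a $(1-\epsilon)$-approximate densest subgraph of an undirected graph can be found in $O(\frac{\log n}{\epsilon^2})$ phases, each with sequential complexity $O(m)$ and key complexity $O(d_{\max})$. The graph has $n$ vertices, $m$ edges and maximum degree $d_{\max}$. Our algorithm starts with unit vertex weights, repeats the update

$$w_v\leftarrow\sum_{u\in N(v)}\frac{w_uw_v}{w_u+w_v},$$

and outputs a level set of one of the iterates.

The update is Sinkhorn's classical scaling step, and our contribution is its analysis. We show that the weights grow at a rate no smaller than the optimal density, and that they can grow this fast only if some level set is nearly optimal. The proof consists of three short lemmas, and its only outside tool is the concavity of $s\mapsto s^\delta$.

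## 1 Introduction

Finding a dense subgraph is a basic task in the analysis of large networks. Bahmani, Goel and Munagala [3] showed that it can be done to any fixed accuracy in logarithmically many MapReduce phases. They guess the optimal density, add capacity constraints to a dual linear program to reduce its width, and solve it by multiplicative weights inside a binary search. The added constraints change the primal program, so a special rounding scheme is then needed to recover a subgraph. In this paper we obtain the same bounds without these steps, by estimating the growth of a single parameter-free iteration in two ways.

### 1.1 Problem Formulation and Results

Let $G(V,E)$ be a simple undirected graph with $m\ge1$ edges. We discard isolated vertices, so that $n=|V|$ satisfies $2\le n\le 2m$. Write $N(v)$ for the set of neighbors of $v$, and $E(H)$ for the set of edges with both ends in $H\subseteq V$. The *density* of a non-empty set $H$ is $|E(H)|/|H|$, and $D^*$ is the largest density.

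**Our Results.** We work in the model of [3], recalled in Appendix A, where arithmetic has unit cost and a global sum takes one phase.

- **Undirected densest subgraph.** For every $\epsilon\in(0,1)$, we deterministically find a set of density at least $(1-\epsilon)D^*$. This takes $O(\frac{m\log n}{\epsilon^2})$ time, or $O(\frac{\log n}{\epsilon^2})$ phases with $O(d_{\max})$ key complexity and $O(m)$ sequential complexity per phase (Section 2). This is the main result of [3], stated there as Theorems 3 and 4 for $\epsilon<1/12$.
- **Weighted and directed graphs.** The same proof allows positive edge weights. By a known reduction, it also handles directed graphs in $O(\frac{\log n}{\epsilon^2})$ phases, each of sequential complexity $O(\frac{m\log n}{\sqrt\epsilon})$ (Appendix B).

We do not treat fractional matching, the other application in [3].

### 1.2 Technique: Growth of a Power Iteration

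Give the vertices positive weights $w$. Each edge divides one unit of load between its ends, in inverse proportion to their weights. Each vertex then multiplies its weight by the load it has received.

Whatever the weights are, some vertex has load at least $D^*$. This vertex can change from step to step. Nevertheless, because the update is monotone and homogeneous, the largest weight after $T$ steps is at least $(D^*)^T$.

For the opposite estimate we look at $x_v=w_v^\delta$, where $\delta$ is small. An edge gives substantial load to its heavier end only when the two weights are comparable, and then the two values of $x$ are nearly equal. So, as measured by $x$, all the load might as well go to the lighter end. This bounds the growth of $\sum_vx_v$ in terms of $\sum_{(u,v)\in E}\min(x_u,x_v)$, which is the objective of the standard linear program for the problem. Comparing the two estimates shows that some iterate nearly solves that program, and ordinary threshold rounding finishes the proof.

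### 1.3 Related Work

The linear program and its threshold rounding are due to Charikar [5]. Discretizing the thresholds to save phases is done in [3]. Our Lemma 3 combines these two ideas.

Su and Vu [14] restate the algorithm of [3] using integer counters, and keep its rounding argument. The simplest earlier proof we know is that of Nguyen and Ene [11], who remove the binary search and restore Charikar's rounding. They still use the width-reduced program and the multiplicative weights guarantee. Each of their iterations solves an auxiliary linear program, in $O(m\log d_{\max})$ time, and the vertex variables are recovered by complementary slackness and strong duality. Lemmas 1 and 2 below replace all of these ingredients. Other methods are faster in some regimes, including area convexity [11] and sequential flow algorithms [6, 8]. We do not improve on their bounds.

The iteration itself is not new. It is Sinkhorn scaling [13] of the edge–vertex incidence matrix, and is also known as proportional response [15]. Chan and Xue [4] use it to approximate the density decomposition, through convergence results for Fisher markets. Hayashi, Hirai and Sakabe [9] find a set violating Hall's condition by sorting the scaling factors after $O(n^2\log n)$ Sinkhorn steps. Agrawal, Zadimoghaddam and Mirrokni [1] use a related proportional rule for fractional matching. We have not found the $O(\log n/\epsilon^2)$ densest subgraph guarantee for this iteration in the literature.

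Two ideas in the analysis are also borrowed. Taking a minimum along an orbit, as in Lemma 1, is the standard proof of the Collatz–Wielandt formula for monotone homogeneous maps; see Gaubert and Gunawardena [7]. Comparing the growth of a power iteration with the densities of its level sets is the plan of Andersen [2] and of Kapralov et al. [10]. They multiply by adjacency matrices, and obtain local algorithms with logarithmic and constant approximation factors, respectively.

**Roadmap.** Section 2 contains the whole proof of the main theorem. Appendix A describes the model, and Appendix B treats weighted and directed graphs.

## 2 Undirected Densest Subgraph

All vectors are indexed by $V$ and have positive entries. Inequalities, minima and powers of vectors are taken coordinatewise. Fix $\delta\in(0,1]$; we will eventually set $\delta=\epsilon/4$.

### 2.1 Fractional Density and Loads

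The *fractional density* of a vector $x$ is the objective of Charikar's program:

$$R(x)=\frac{\sum_{(u,v)\in E}\min(x_u,x_v)}{\sum_v x_v}.$$

Given a vector $w$, let each edge $(u,v)$ send $\frac{w_u}{w_u+w_v}$ to $v$ and $\frac{w_v}{w_u+w_v}$ to $u$. The *load* of $v$ is then

$$L_v(w)=\sum_{u\in N(v)}\frac{w_u}{w_u+w_v}.$$

Every edge inside a set $H$ sends its whole unit into $H$, so $\sum_{v\in H}L_v(w)\ge|E(H)|$. Taking $H$ to be a densest set gives

$$\max_v L_v(w)\ge D^*\qquad\text{for every } w. \tag{1}$$

### 2.2 Power Iteration: The Lower Bound

Define a map $f$ on positive vectors by

$$f(w)_v=w_vL_v(w)=\sum_{u\in N(v)}\frac{1}{1/w_u+1/w_v}.$$

The last expression shows that $f$ is *monotone* ($w\le w'$ implies $f(w)\le f(w')$) and *homogeneous* ($f(cw)=cf(w)$ for $c>0$). Let $w^{(0)}=\mathbf 1$ and $w^{(t+1)}=f(w^{(t)})$.

**Lemma 1.** *For every $T\ge1$, we have $\max_v w^{(T)}_v\ge (D^*)^T$.*

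*Proof.* Define $\lambda>0$ by $\lambda^T=\max_v w_v^{(T)}$, and put $y^{(t)}=w^{(t)}/\lambda^t$. Then $y^{(T)}\le\mathbf 1=y^{(0)}$, and $f(y^{(t)})=\lambda y^{(t+1)}$ by homogeneity. Let $z=\min(y^{(0)},\dots,y^{(T-1)})$. Using monotonicity and then $y^{(T)}\le y^{(0)}$,

$$f(z)\le\lambda\min\big(y^{(1)},\dots,y^{(T)}\big)\le\lambda z .$$

This says that $L_v(z)\le\lambda$ for every $v$. By (1), $\lambda\ge D^*$. ∎

### 2.3 Small Powers: The Upper Bound

**Lemma 2.** *For every positive vector $w$, with $x=w^\delta$,*

$$\sum_v f(w)_v^{\,\delta}\le\big((1+\delta)R(x)\big)^\delta\sum_v x_v .$$

*Proof.* Consider an edge $(u,v)$, with its ends named so that $r=w_u/w_v\ge1$. By concavity, $r^\delta\le1+\delta(r-1)\le 1+\delta r$. The contribution of this edge to the sum $\sum_v x_vL_v(w)$ is therefore

$$\frac{r\,x_v+x_u}{1+r}=\frac{r+r^\delta}{1+r}\,x_v\le(1+\delta)\,x_v=(1+\delta)\min(x_u,x_v).$$

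Now apply Jensen's inequality to $s\mapsto s^\delta$, and sum this bound over the edges:

$$\frac{\sum_v f(w)_v^{\,\delta}}{\sum_vx_v}=\frac{\sum_v x_vL_v(w)^\delta}{\sum_vx_v}\le\left(\frac{\sum_v x_vL_v(w)}{\sum_vx_v}\right)^{\delta}\le\big((1+\delta)R(x)\big)^\delta. \qquad∎$$

Write $x^{(t)}=(w^{(t)})^\delta$. Together, the two lemmas show that one of these vectors is nearly optimal.

**Theorem 1.** *Let $T=\lceil \delta^{-2}\ln n\rceil$. Then $R(x^{(t)})\ge e^{-2\delta}D^*$ for some $0\le t<T$.*

*Proof.* Let $\rho=\max_{0\le t<T}R(x^{(t)})$. By Lemma 1, and by $T$ applications of Lemma 2 starting from $\sum_vx_v^{(0)}=n$,

$$(D^*)^{\delta T}\le\sum_v x_v^{(T)}\le n\,\big((1+\delta)\rho\big)^{\delta T}.$$

Hence $D^*\le n^{1/(\delta T)}(1+\delta)\rho\le e^{2\delta}\rho$. ∎

### 2.4 Rounding Step: Choosing a Level Set

Given $x$, scale it so that $\sum_vx_v=1$; this does not change $R(x)$. Consider the thresholds

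$$\gamma_i=\frac{\delta}{n}(1+\delta)^i,\qquad 0\le i\le K=\left\lceil\log_{1+\delta}\frac n\delta\right\rceil .$$

Since $\gamma_K\ge1$, we can round each $x_v$ up to the nearest threshold. Call the result $\hat x_v$, and let $H(\gamma)=\{v:\hat x_v\ge\gamma\}$.

**Lemma 3.** *Some non-empty set $H(\gamma_i)$ has density at least $R(x)/(1+2\delta)$.*

*Proof.* Let $D$ be the largest density of a non-empty set $H(\gamma_i)$. Every $H(\gamma)$ is either empty or one of these sets, so $|E(H(\gamma))|\le D|H(\gamma)|$ for all $\gamma>0$. An edge $(u,v)$ lies in $E(H(\gamma))$ exactly when $\gamma\le\min(\hat x_u,\hat x_v)$. Thus

$$R(x)\le\sum_{(u,v)\in E}\min(\hat x_u,\hat x_v)=\int_0^\infty|E(H(\gamma))|\,d\gamma\le D\int_0^\infty|H(\gamma)|\,d\gamma=D\sum_v\hat x_v .$$

Finally, $\hat x_v\le(1+\delta)x_v+\delta/n$, so $\sum_v\hat x_v\le1+2\delta$. ∎

### 2.5 Summary of the Algorithm

Set $\delta=\epsilon/4$ and $T=\lceil\delta^{-2}\ln n\rceil$.

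- Starting from $w^{(0)}=\mathbf 1$, iterate $w^{(t+1)}=f(w^{(t)})$.
- Among the vectors $x^{(t)}=(w^{(t)})^\delta$ with $t<T$, keep one of largest fractional density.
- Round it as in Section 2.4, and output the densest non-empty set $H(\gamma_i)$.

**Theorem 2.** *For every $\epsilon\in(0,1)$, this algorithm outputs a set of density at least $(1-\epsilon)D^*$ in $O(\frac{m\log n}{\epsilon^2})$ time.*

*Proof.* By Theorem 1 and Lemma 3, the density is at least

$$\frac{e^{-2\delta}D^*}{1+2\delta}\ge e^{-4\delta}D^*\ge(1-\epsilon)D^*.$$

Each iteration and each threshold takes $O(m)$ time. Since $\ln(n/\delta)\le\ln n+1/\delta$ and $\ln(1+\delta)\ge\delta/2$, both $T$ and $K$ are $O(\frac{\log n}{\epsilon^2})$. ∎

### 2.6 Number of MapReduce Phases

We use the vertices as keys. Key $v$ holds one record for each neighbor, and one record with $O(1)$ numbers of its own. The first map phase turns each edge $(u,v)$ into $\langle u,(v,1)\rangle$ and $\langle v,(u,1)\rangle$, and each vertex starts with weight $1$. Later mappers pass their records on unchanged.

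**Iteration.** The reducer for $v$ has $w_v^{(t)}$ and the pairs $(u,w_u^{(t)})$ for $u\in N(v)$. It computes $w_v^{(t+1)}$ and emits $\langle u,(v,w_v^{(t+1)})\rangle$ for each neighbor $u$. It also emits the two numbers

$$x_v^{(t)}\qquad\text{and}\qquad\tfrac12\sum_{u\in N(v)}\min\big(x_u^{(t)},x_v^{(t)}\big).$$

A Combine phase sums each of these over $v$, which gives $R(x^{(t)})$. If this is the best value so far, then in the next phase each vertex saves $x_v^{(t)}/\sum_ux_u^{(t)}$ in its own record.

**Rounding.** Each vertex computes $\hat x_v$ from its saved value and sends it to its neighbors. The thresholds are then tried one after another. For threshold $\gamma_i$, each $v\in H(\gamma_i)$ emits the number $1$ and half its number of neighbors in $H(\gamma_i)$. A Combine phase sums these to obtain $|H(\gamma_i)|$ and $|E(H(\gamma_i))|$. A last phase outputs the best set.

Each iteration and each threshold takes $O(1)$ phases, for a total of $O(T+K)$. In every phase, the reducer for $v$ has input size, output size, memory and running time $O(|N(v)|)$, and these sum to $O(m)$. This proves the main theorem.

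**Theorem 3.** *For every undirected graph and every $\epsilon\in(0,1)$, a set of density at least $(1-\epsilon)D^*$ can be found deterministically in $O(\frac{\log n}{\epsilon^2})$ phases of the model in Appendix A, with $O(d_{\max})$ key complexity and $O(m)$ sequential complexity per phase.*

## References

1. S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.
2. R. Andersen. A local algorithm for finding dense subgraphs. *ACM Trans. Algorithms*, 6(4), 2010.
3. B. Bahmani, A. Goel, and K. Munagala. Efficient primal-dual graph algorithms for MapReduce. In *WAW*, 2014.
4. T-H. H. Chan and Q. Xue. Symmetric splendor: Unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition. arXiv:2406.17964, 2024.
5. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.
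6. C. Chekuri, K. Quanrud, and M. R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. In *SODA*, 2022.
7. S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.*, 356, 2004.
8. E. Grigorescu and M. Taziki. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094, 2026.
9. K. Hayashi, H. Hirai, and K. Sakabe. Finding Hall blockers by matrix scaling. *Math. Oper. Res.*, 2024. arXiv:2204.07425.
10. M. Kapralov, J. Łącki, S. Lattanzi, and G. Weissenberg. Constant-factor local approximation for bipartite densest subgraph. arXiv:2610.24114, 2026.
11. T. D. Nguyen and A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. arXiv:2405.18809, 2024.
12. S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. In *STOC*, 2020.
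13. R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35, 1964.
14. H.-H. Su and H. T. Vu. Distributed dense subgraph detection and low outdegree orientation. In *DISC*, 2020. arXiv:1907.12443.
15. F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In *STOC*, 2007.

## A MapReduce Complexity Measures

We follow the conventions of [3]. A phase maps each record to key–value pairs, groups the pairs by key, and runs a reducer on each group.

**Key Complexity.** This is the largest input size, memory or running time for one key in one phase.

**Sequential Complexity.** This is the total running time and output size in one phase. It includes the shuffle size.

**Combine Phase.** A commutative and associative aggregate of $O(n)$ records, such as a sum, counts as one phase and is not charged to a key. Its result is available in later phases.

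**Arithmetic.** Operations on numbers, including logarithms and powers, have unit cost.

Our algorithm does not rely on high precision. Suppose each update is rounded upward, so that $f(w^{(t)})\le w^{(t+1)}\le e^\delta f(w^{(t)})$. Lemma 1 still holds, because its proof needs only $f(y^{(t)})\le\lambda y^{(t+1)}$. Each use of Lemma 2 loses a factor $e^{\delta^2}$, so Theorem 1 holds with $e^{-3\delta}$ in place of $e^{-2\delta}$. Errors of a factor $e^{\pm\delta}$ in evaluating $x$, $R(x)$ and the thresholds cost a further factor $e^{O(\delta)}$. The formulas involve no subtraction, and $2^{-t}\le w_v^{(t)}\le(2n)^t$ by induction. After decreasing $\delta$ by a constant factor, floating-point numbers of $O(\log(n/\epsilon))$ bits therefore suffice.

## B Densest Subgraph in Weighted and Directed Graphs

### B.1 Edge Weights and Vertex Costs

Give the edges weights $a_e>0$ and the vertices costs $c_v>0$. The density of $H$ is now $\sum_{e\in E(H)}a_e\big/\sum_{v\in H}c_v$. Scale the costs so that $\min_vc_v=1$, and let $C=\sum_vc_v$. Define

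$$L_v(w)=\frac1{c_v}\sum_{u\in N(v)}\frac{a_{uv}\,w_u}{w_u+w_v},\qquad R(x)=\frac{\sum_{(u,v)\in E}a_{uv}\min(x_u,x_v)}{\sum_vc_vx_v}.$$

The map $f(w)_v=w_vL_v(w)$ is still monotone and homogeneous, and $\sum_{v\in H}c_vL_v(w)\ge\sum_{e\in E(H)}a_e$. So (1) and Lemma 1 hold.

In the remaining proofs, count each vertex $v$ with multiplicity $c_v$, count each edge $e$ with multiplicity $a_e$, and replace $n$ by $C$. Two steps use $c_v\ge1$: the bound $\max_vx_v^{(T)}\le\sum_vc_vx_v^{(T)}$ in Theorem 1, and the bound $x_v\le1$ after scaling in Section 2.4. Nothing else changes.

**Theorem 4.** *With positive edge weights and vertex costs, Theorems 2 and 3 hold with $\log n$ replaced by $\log C$, where $C=\sum_vc_v/\min_vc_v$. For unit costs, $C=n$.*

### B.2 Directed Graphs

In a directed graph, the density of a pair of non-empty sets $A,B\subseteq V$ is $|E(A,B)|/\sqrt{|A||B|}$, where $E(A,B)$ is the set of edges from $A$ to $B$. Let $\mathrm{OPT}$ be the largest such density. We use the reduction to vertex costs that underlies [5, 3] and is explicit in [12].

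**Theorem 5.** *For every directed graph with $n\ge 2$ and $m\ge1$, and every $\epsilon\in(0,1)$, a pair of density at least $(1-\epsilon)\mathrm{OPT}$ can be found in $O(\frac{\log n}{\epsilon^2})$ phases, with $O(d_{\max})$ key complexity and $O(\frac{m\log n}{\sqrt\epsilon})$ sequential complexity per phase. As in [3], independent runs perform their Combine operations in the same phase.*

*Proof.* Make a left and a right copy of each vertex. For each edge $(u,v)$, join the left copy of $u$ to the right copy of $v$. Discard isolated copies, which no optimal pair uses. For a real parameter $\theta$, give left copies cost $e^\theta/2$ and right copies cost $e^{-\theta}/2$. The left copies of $A$ and the right copies of $B$ together cost

$$\frac{e^\theta|A|+e^{-\theta}|B|}{2}=\sqrt{|A||B|}\,\cosh(\theta-\theta_{A,B}),\qquad\text{where }\theta_{A,B}=\frac12\ln\frac{|B|}{|A|}.$$

Since $\cosh\ge1$, a set of positive density in this instance gives a pair whose directed density is at least as large.

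Try every integer multiple $\theta$ of $\sqrt\epsilon$ with $|\theta|\le\frac12\ln n$. There are $O(\frac{\log n}{\sqrt\epsilon})$ such values, and each gives $C\le2n^2$. One of them is within $\sqrt\epsilon$ of $\theta_{A,B}$ for an optimal pair $(A,B)$. As $\cosh s\le e^{s^2/2}$, that instance has optimum at least $(1-\epsilon/2)\mathrm{OPT}$.

Apply Theorem 4 with accuracy $\epsilon/2$ to all the instances in parallel, including $\theta$ in each key. The best pair found has density at least $(1-\epsilon/2)^2\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$. ∎
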